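# Short Plans for Symmetric and Irreversible Boolean Planning with One Precondition and One Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean planning with one precondition and one effect per action is NP-hard, and its membership in NP has been open since the work of Bylander (1994). The difficulty is to bound the length of a shortest plan. We prove polynomial bounds for two kinds of instances, with no limit on the number of goals and no restriction on the causal graph.

First, there are seven nontrivial ways to transform an action by negating or exchanging its two literals. We show that invariance under any one of them guarantees short plans, even if it is required only of actions on cycles of the literal graph. For converse and contraposition we may also exempt all actions that mention one of $b$ chosen variables. Shortest plans on $n$ variables then have length $n^{O(b+1)}$.

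Second, shortest plans have length at most $8n^4$ if no reachable transition can be undone in one step. This includes all instances with an acyclic state space.

Plan existence is NP-complete in all these cases, with $b$ fixed and the last condition taken as a promise. The unrestricted problem remains open.

## 1 Introduction

A planning instance asks for a sequence of actions that leads from an initial state to a goal. The problem is PSPACE-complete, and Bylander [4] studied how its complexity depends on the numbers of preconditions and effects. Bäckström, Jonsson, Ordyniak and Szeider [2, 3] completed the parameterized version of this classification, with plan length as the parameter. Their table shows a gap on the classical side: the entry for one precondition and one effect reads only "NP-hard". It is not known how large their parameter has to be in this case.

One additional precondition makes the problem PSPACE-complete [9]. For Boolean variables with a single precondition and effect, however, shortest plans are conjectured to be polynomial. Edelkamp, Fink, Gregor, Jonsson and Nebel [6] call this the *small solution hypothesis*. They describe instances that need quadratically many steps and determine the worst case for five and six variables. They also prove an upper bound of $3\cdot 2^{n-2}$ for $n\ge16$ under a mild assumption on the actions.

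### New Contributions

We do not settle the hypothesis in general. We prove it for instances that have a symmetry and for instances whose steps cannot be immediately undone.

Write $p\Rightarrow q$ for the action with precondition $p$ and effect $q$. Negating $p$, negating $q$, and exchanging the two literals generate a group of eight transformations. Our first result covers all of them except the identity (see Table 1).

**(1)** If the actions of a solvable Boolean instance with one precondition and one effect are invariant under a nontrivial transformation in this group, then it has a plan of polynomial length. Invariance is needed only for actions on cycles of the literal graph.

| Transformation | Image of $p\Rightarrow q$ | Length of a shortest plan |
|---|---|---|
| contraposition | $\bar q\Rightarrow\bar p$ | $O(n^7)$ |
| converse | $q\Rightarrow p$ | $O(n^7)$ |
| negation | $\bar p\Rightarrow\bar q$ | $O(n^9)$ |
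| the two of order four | $q\Rightarrow\bar p$ or $\bar q\Rightarrow p$ | $O(n^9)$ |
| effect negation | $p\Rightarrow\bar q$ | $O(n^5)$ |
| precondition negation | $\bar p\Rightarrow q$ | $O(n^3)$ |
| identity | $p\Rightarrow q$ | open |

*Table 1: Bounds for $\sigma$-symmetric instances with $n$ variables, as defined in Section 2.*

These classes contain familiar systems. Contraposition describes the local search for 2-SAT that repeatedly flips a variable of a violated clause [12]. Our proof shows that every assignment this search can reach is reachable in $O(n^5)$ flips, whether or not the formula is satisfiable. Negation describes programs made of assignments $x:=y$ and $x:=\neg y$. Effect negation describes guarded switches.

The two main cases tolerate exceptions.

**(2)** For converse and contraposition, suppose that invariance fails only for actions that mention one of $b$ given variables. Then shortest plans have length $O(7^b\,n^{3b+7})$.

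The proof views a plan as a motion of tokens and schedules this motion in parallel rounds. Suppose that a token waits a long time for another one to pass. By contraposition it can travel backwards along the other token's route and merge with a further token, which simplifies the instance. If no token waits long, then every long run contains a set of tokens whose recent moves can be deleted together.

Our last result needs no symmetry.

**(3)** In any Boolean instance with one precondition and one effect, a shortest plan of length greater than $8n^4$ visits a state from which some transition can be taken and immediately undone.

In particular, acyclic state spaces have short plans. Acyclicity alone would not give this. Acyclic orientations of the hypercube can have exponential diameter [7], and acyclic planning with one effect and unrestricted preconditions is PSPACE-complete [8].

Several of our tools come from earlier work. The token game is goal regression [13] on the literal graph of [6], and its trajectories correspond to the overlap trees of that paper. Undoing a move by rotating a cycle is a technique from directed multi-agent pathfinding [1, 11]. Nebel's polynomial bound for that problem [11] is the closest positive result we know, and it essentially covers programs that use only $x:=y$. Lemma 9 uses a standard exchange argument for unlabelled pebbles [5]. Backdoors were brought to planning, for other base classes, by Kronegger, Ordyniak and Pfandler [10].

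## 2 Planning Framework

Let $V$ be a set of $n\ge2$ Boolean variables. For a literal $p$, we write $\bar p$ for its negation and $\operatorname{var}(p)$ for its variable. A *configuration* is a set of literals with no complementary pair. A *state* is a configuration of size $n$.

An action $p\Rightarrow q$ is applicable in a state containing $p$, and it makes $q$ true. The action is *proper* if $\operatorname{var}(p)\ne\operatorname{var}(q)$. We also allow *free* actions, which have no precondition. An action $q\Rightarrow q$ is useless, and $\bar q\Rightarrow q$ causes the same state changes as a free action. We therefore assume that every action is proper or free.

An *instance* consists of $V$, a set $A$ of actions, an initial state $I$, and a goal configuration $G$. A *plan* is a sequence of applicable actions leading from $I$ to a state that contains $G$. We omit steps that change nothing, so each step flips one variable.

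> **Plan Existence**
> *Instance:* An instance as above.
> *Question:* Does it have a plan?

**Bounded Planning** asks in addition that the plan have length at most $k$, where $k$ is given in binary. We write $\operatorname{diam}(A)$ for the largest finite distance from one state to another using actions of $A$. This bounds the length of a shortest plan for every $I$ and $G$.

The *literal graph* has an arc $u\to v$ for each proper action $v\Rightarrow u$. Thus arcs point from effects to preconditions, opposite to the convention in [6]. An action is *cyclic* if its arc lies on a directed cycle. We use three restrictions, where $\sigma$ is a transformation from Table 1.

- An instance is **$\sigma$-symmetric** if $A$ contains the images of every cyclic action under all powers of $\sigma$.
- A set $B\subseteq V$ is a **$\sigma$-backdoor** if this holds for every cyclic action that mentions no variable of $B$.
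- An instance is **irreversible** if no state reachable from $I$ lies on a cycle of length two in the state space.

## 3 Plans as Token Motions

We regard the literals of a configuration $S$ as *tokens*. If $u\to v$ is an arc, $u\in S$ and $\bar v\notin S$, then the *move* $u\to v$ produces $(S\setminus\{u\})\cup\{v\}$. It is a *merge* if $v\in S$. Otherwise $\operatorname{var}(v)$ is *vacant* and the move is a *slide*. A free action with effect $u$ gives a move that deletes $u$. A *run* is a sequence of moves.

Runs are monotone. If a run leads from $S$ to $T$ and $S'\subseteq S$, then skipping the moves whose starting literal is absent leads from $S'$ to a subset of $T$.

**Lemma 1.** *The distance from a state $s$ to a state $s'$ equals the minimum length of a run from $s'$ to a subset of $s$. The steps of a shortest plan, read backwards, form such a run.*

*Proof.* Suppose a move takes $S$ to $T$. Its action is applicable in every state containing $T$ and produces a state containing $S$. Hence a run yields a plan that is no longer.

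Conversely, suppose a step with effect $q$ produces a state containing $S$. If $q\notin S$, then the preceding state contains $S$. If $q\in S$, then the corresponding move is legal and the preceding state contains its result. Thus a plan yields a run, read backwards. For a shortest plan no step is skipped, by the first paragraph. ∎

**Lemma 2.** *If $A_0\subseteq A$ contains all cyclic actions of $A$, then*
$$\operatorname{diam}(A)\le(2n^2+1)(\operatorname{diam}(A_0)+1).$$

*Proof.* Give the literals ranks between $1$ and $2n$ so that the rank is constant on each strongly connected component and decreases along all other arcs. The total rank of a configuration is at most $2n^2$. No move increases it, and every move whose action is not cyclic decreases it. By Lemma 1, a shortest plan has at most $2n^2$ steps outside $A_0$. Each stretch between them has length at most $\operatorname{diam}(A_0)$. ∎

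For the rest of this section all actions are proper. A run of length $L$ from $S$ to $T$ is *tight* if

- all its moves are slides,
- there is no shorter run from $S$ to $T$, and
- there is no run of length at most $L+n$ from $S$ to a proper subset of $T$.

By monotonicity, every contiguous part of a tight run is tight.

**Lemma 3.** *If all tight runs have length at most $\ell$, then $\operatorname{diam}(A)\le n(\ell+n+1)$.*

*Proof.* Fix a state $s$, and call a configuration *solvable* if some run takes it to a subset of $s$. Consider a shortest such run from a solvable $S$.

If it has more than $\ell$ moves, then its first $\ell+1$ moves do not form a tight run. They cannot be replaced by a shorter run. Hence either they include a merge, or the third condition of tightness fails. In both cases at most $\ell+n+1$ moves lead from $S$ to a solvable configuration with fewer tokens. The bound follows by induction on $|S|$ and Lemma 1. ∎

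Now let $S_0,\dots,S_L$ be the configurations of a run of slides. Tokens keep their identities along this run. A *visit* is a maximal stay of a token on a literal. Let $N_i$ contain, for each variable that is entered after time $i$, the literal at which it is next entered.

**Lemma 4.** *Let $U\subseteq S_i\cup N_i$ be a configuration. Go through moves $i+1,\dots,L$, starting from $U$ and performing each move whose starting literal is present. This is a run, and it ends in a subset of $S_L$.*

*Proof.* Let $u\to v$ be move $i+1$. Then $\bar v\notin S_i\cup N_i$, so the move is legal if $u\in U$. Whether it is performed or skipped, $u$ is absent afterwards. The only literal that can leave $N_i$ is $v$, which belongs to $S_{i+1}$. Thus the new configuration lies in $S_{i+1}\cup N_{i+1}$. The claim follows by induction, since $N_L=\varnothing$. ∎

**Lemma 5.** *Every tight run has the following properties.*

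*(a) Consecutive visits to a variable are at opposite literals.*

*(b) Suppose a token is on $u$, and the next move that enters or leaves $\operatorname{var}(v)$ is $u\to v$. Then this is the next move of that token.*

*(c) At no time can a token merge with another one in at most $n$ moves while all other tokens stand still.*

*(d) Fix a time and a nonempty set $C$ of tokens. For some token in $C$, its current visit is the first or the last visit to its variable, or the preceding visit was made by a token outside $C$.*

*Proof.* (a) Suppose move $i$ leaves $u$ and the next visit to $\operatorname{var}(u)$ is again at $u$. Then $S_{i-1}\subseteq S_i\cup N_i$. We can skip move $i$ and finish by Lemma 4, contradicting tightness.

(b) Otherwise slide the token to $v$ at once and finish by Lemma 4. This adds one move, and the token's original next move is skipped. The original move $u\to v$ is now either skipped or a merge. We obtain a shorter run to a subset of $S_L$, or a run of length at most $L$ to a proper subset.

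(c) Perform the merge and finish by monotonicity. This reaches a proper subset of $S_L$ in at most $L+n$ moves.

(d) Suppose the statement fails at time $i$. Map each token of $C$ to the preceding visitor of its current variable. This maps $C$ into itself. By passing to a cycle of the map, we may assume that it is a permutation of $C$.

Each token $y\in C$ is now the preceding visitor for exactly one token of $C$. Stop $y$ at that visit, by deleting its subsequent moves up to time $i$. The visit ended before the current visit of $y$ began. Hence the move that began the current visit of each token of $C$ is deleted.

The remaining moves are legal. Indeed, a variable on which we stopped a token was entered only once more up to time $i$, by one of the deleted moves. By (a), the resulting configuration is $S_i$ with each literal of $C$ negated. All these variables are visited again, so by (a) the negated literals belong to $N_i$. Lemma 4 completes a shorter run to a subset of $S_L$, a contradiction. ∎

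## 4 Plan-Length Bounds for Symmetric Instances

### 4.1 Contraposition and Converse

**Theorem 1.** *Let $\sigma$ be contraposition or converse. A solvable instance with a $\sigma$-backdoor of size $b$ has a plan of length $O(7^b\,n^{3b+7})$.*

Until the end of Lemma 7 we assume that all actions are proper, and that every action mentioning no variable of $B$ has its contrapositive in $A$. For arcs outside $B$, this says that $u\to v$ is accompanied by $\bar v\to\bar u$.

Consider a tight run. For a move $e$, let $t(e)$ be the preceding move of the same token. Let $h(e)$ be the last earlier move that left the variable which $e$ enters. Either may be undefined. We define the *arrival round* $a(e)$ and the *round* $\rho(e)$ by
$$
a(e)=\begin{cases}\rho(t(e))&\text{if }t(e)\text{ exists},\\ 1&\text{otherwise},\end{cases}
\qquad
\rho(e)=\begin{cases}\max\{a(e),\,\rho(h(e))+1\}&\text{if }h(e)\text{ exists},\\ a(e)&\text{otherwise}.\end{cases}
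$$
The difference $\rho(e)-a(e)$ is the *waiting time* of $e$. If it is positive, then $h(e)$ exists and belongs to round $\rho(e)-1$.

We sort the moves by round, keeping their order within each round. Consecutive moves on a variable are related by $t$ or by $h$, so their order is preserved. The result is a run of slides with the same length and endpoints. It is therefore tight, and we work with it from now on.

A variable is entered at most once per round. Hence each round has at most $n$ moves.

**Lemma 6.** *Let $M\ge1$. Suppose that each variable of $B$ that is entered during the run is entered within every $M$ consecutive rounds. Then all waiting times are at most $(2M+1)n$.*

*Proof.* We first compare the arrival of a waiting token with the arrival of the token it waits for.

**Claim 1.** *If $e$ has positive waiting time, then $a(h(e))\le a(e)+2M$.*

Let $e$ be the move $u\to v$ of a token $x$, and let $y$ be the token that makes $h(e)$. Put $r=a(h(e))$, and suppose that $r>a(e)+2M$. Call the rounds $a(e)+1,\dots,r-1$ the *gap*. The gap has at least $2M$ rounds, and $x$ is on $u$ throughout it.

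Let $g_1,\dots,g_m$ be the moves of $y$ in round $r$, and let $g_i$ end at $v_i$. These literals belong to distinct variables. The next move of $y$ is $h(e)$, so $v_m=\bar v$ by Lemma 5(a).

Since $g_1$ is the first move of $y$ in round $r>1$, it has positive waiting time. Thus $h(g_1)$ lies in round $r-1$, which is in the gap. Let $j$ be the largest index for which $h(g_j)$ exists and lies in the gap. For every $i>j$, the variable $\operatorname{var}(v_i)$ is vacant from the beginning of the gap until $g_i$.

We show that for $i>j$ the arc $v_{i-1}\to v_i$ avoids $B$. The variable $\operatorname{var}(v_i)$ is not entered during the gap. No token enters the literal $v_{i-1}$ during the gap either. By Lemma 5(b), such a token would stay there until $g_i$, whereas the slide $g_{i-1}$ enters this literal in round $r$. By Lemma 5(a), $\operatorname{var}(v_{i-1})$ is therefore entered at most once during the gap. Both variables are entered in round $r$. If either belonged to $B$, our hypothesis would force at least two entries during the gap.

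Consequently the literal graph contains the path
$$
u\to\bar v_m\to\bar v_{m-1}\to\dots\to\bar v_j .
$$
Consider the time just before $h(g_j)$. The token $x$ is on $u$, and the variables of $v_{j+1},\dots,v_m$ are vacant. By Lemma 5(a), the token about to make $h(g_j)$ is on $\bar v_j$. It is not $x$, which does not move during the gap. So $x$ can follow the path and merge with it in at most $n$ moves. This contradicts Lemma 5(c) and proves the claim.

Now suppose that $e$ has waiting time greater than $(2M+1)n$. Put $e_0=e$ and $e_{i+1}=h(e_i)$. By Claim 1 and induction, the moves $e_0,\dots,e_n$ exist, have positive waiting times, and satisfy
$$
\rho(e_i)=\rho(e)-i,\qquad a(e_i)\le a(e)+2Mi .
$$
With $r^*=a(e)+2Mn$, we get $a(e_i)\le r^*<\rho(e_i)$ for all $i$. At the end of round $r^*$, each of these $n+1$ distinct moves is thus the next move of some token. This is impossible, as there are at most $n$ tokens. ∎

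**Lemma 7.** *Under the assumptions of this subsection, with $|B|=b$,*
$$\operatorname{diam}(A)\le 2n^2(7n^3)^{b+1}.$$

*Proof.* We begin by showing that short waiting times imply few rounds.

**Claim 2.** *A tight run whose waiting times are at most $W$ has at most $2n^2W+1$ rounds.*

Call a visit *exceptional* if it is the first or last visit to its variable, or if the preceding visit to that variable was the last one made there by some token. There are at most $2n+n^2\le2n^2$ exceptional visits.

Consider the end of a round other than the last, and let $C$ be the set of tokens that will move again. By Lemma 5(d), the current visit of some token in $C$ is exceptional. This visit ends with a move, so it spans at most $W$ ends of rounds. The claim follows.

For $0\le j\le b$, let $R_j$ be the maximum number of rounds of a tight run that enters at most $j$ variables of $B$. Put $R_{-1}=0$. Consider a tight run that enters exactly $j$ variables of $B$, and let $M=R_{j-1}+1$.

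Any $M$ consecutive rounds form a tight run. This run still has at least $M$ rounds when they are computed afresh. To see this, start with a move in its last round and go back along $t$ when the waiting time is zero, and along $h$ otherwise. This takes $M-1$ steps along $h$ before leaving the chosen rounds. By the choice of $M$, these rounds enter all $j$ variables. (For $j=0$ there is nothing to show.)

Lemma 6 and Claim 2 now give
$$
R_j+1\le 2n^3(2M+1)+2\le 7n^3(R_{j-1}+1).
$$
Hence $R_b+1\le(7n^3)^{b+1}$. A tight run has at most $nR_b$ moves, and Lemma 3 gives the stated bound. ∎

**Lemma 8.** *The bound of Lemma 7 also holds if all actions are proper and every action mentioning no variable of $B$ has its converse in $A$.*

*Proof.* Let $A^*=\{\,p\Rightarrow\bar q : (p\Rightarrow q)\in A\,\}$. A proper action does not change its own precondition. Hence the state space of $A^*$ is that of $A$ with all transitions reversed, and $\operatorname{diam}(A^*)=\operatorname{diam}(A)$.

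The converse pair $p\Rightarrow q$, $q\Rightarrow p$ becomes $p\Rightarrow\bar q$, $q\Rightarrow\bar p$, which is a contrapositive pair. So Lemma 7 applies to $A^*$. ∎

*Proof of Theorem 1.* Let $B$ be the backdoor. Let $A_0$ consist of the cyclic actions, together with the images under $\sigma$ of those that avoid $B$. Since $\sigma$ is an involution, Lemma 7 or Lemma 8 applies to $A_0$. The theorem follows from Lemma 2. ∎

A clause $\alpha\vee\beta$ on two distinct variables corresponds to the actions $\bar\alpha\Rightarrow\beta$ and $\bar\beta\Rightarrow\alpha$. They change the state exactly when the clause is violated. Lemma 7 with $b=0$ therefore gives the bound $14n^5$ for the local search mentioned in the introduction.

### 4.2 The Remaining Symmetries

**Theorem 2.** *Let $\sigma$ be any transformation other than the identity. A solvable $\sigma$-symmetric instance has a plan whose length satisfies the bound in Table 1.*

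We need two more lemmas. The *variable graph* has an arc $\operatorname{var}(u)\to\operatorname{var}(v)$ for each arc $u\to v$ of the literal graph.

**Lemma 9.** *If $A$ consists of proper actions and is closed under effect negation, then $\operatorname{diam}(A)=O(n^3)$.*

*Proof.* Here $u$ and $\bar u$ have the same out-neighbours. Take a shortest run as in Lemma 1, and mark the following moves:

- every merge;
- for every merge, the last earlier move that entered its target literal, if there is one;
- for every literal of the final configuration, the last move that entered it, if there is one.

At most $3n$ moves are marked.

Consider a stretch of unmarked moves. Every token that moves in this stretch moves again after it, before any token merges into it and before the run ends. The rest of the run therefore depends only on the variables these tokens occupy, and not on their signs.

Delete from the variable graph the variables of the tokens that stand still. The other tokens travel from a set $X$ of variables to a set $Y$. Hence there are walks of total length at most $n^2$ that match $X$ with $Y$.

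If $X\ne Y$, choose a walk that ends outside $X$. Let $x$ be its start and $z$ its last occupied position. Slide the token on $z$ one step along the walk, and assign it the remainder of that walk. If $x\ne z$, send the token on $x$ to $z$ and then along the former walk of $z$. The total length decreases.

Thus $Y$ is reached in at most $n^2$ slides. Since the run is shortest, each of its at most $3n+1$ unmarked stretches has length at most $n^2$. ∎

**Lemma 10.** *Suppose that $A$ consists of proper actions, is closed under negation, and that every arc of its variable graph lies on a cycle. Then $\operatorname{diam}(A)=O(n^7)$.*

*Proof.* Let $A_1$ be obtained by adding all converses. Lemma 8 gives $\operatorname{diam}(A_1)\le14n^5$. By Lemma 1, it suffices to simulate each move for $A_1$ by at most $2n^2$ moves for $A$. So let $u\to v$ be an arc for $A$, and consider a move $v\to u$ from $S$ to $S'$.

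First suppose that it is a slide. Choose a simple cycle of the variable graph through $\operatorname{var}(u)\to\operatorname{var}(v)$, and let $r$ be its length. For each arc of this cycle choose a corresponding literal arc and its negation, using $u\to v$ for the given arc. The chosen arcs define a permutation $\varphi$ of the $2r$ literals on the cycle, and $\varphi^{2r}$ is the identity.

A *sweep* advances every token on the cycle once along $\varphi$. Because some variable on the cycle is vacant, a sweep can be carried out by slides. It can begin with any token whose next variable is vacant.

Starting from $S'$, perform $2r$ sweeps, beginning with the slide $u\to v$. This first slide produces $S$, and the sweeps end in $S'$. The remaining moves, fewer than $2n^2$ in number, lead from $S$ to $S'$.

If $v\to u$ is a merge, first merge along $u\to v$ and then simulate the slide $v\to u$. The result is $S\setminus\{v\}=S'$. ∎

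*Proof of Theorem 2.* Contraposition and converse are covered by Theorem 1 with $b=0$. The square of either transformation of order four is negation, so these two cases reduce to that one.

In the three remaining cases, let $A_0$ consist of the cyclic actions and their images under $\sigma$.

- For negation, the image of a cycle is a cycle, so Lemma 10 applies to $A_0$.
- For effect negation, Lemma 9 applies.
- For precondition negation, each effect of $A_0$ can be achieved in every state, so $\operatorname{diam}(A_0)\le n$.

Lemma 2 completes the proof in each case. ∎

## 5 Plan-Length Bounds for Irreversible Instances

In this section we argue directly about plans. A counting argument shows that a frequently flipped variable almost always copies, or copies the negation of, one other variable.

**Theorem 3.** *If no state on a shortest plan lies on a cycle of length two in the state space, then the plan has length at most $8n^4$. In particular, this bound holds for all solvable irreversible instances.*

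*Proof.* Let $m_v$ be the number of steps that flip the variable $v$.

Between two consecutive flips of $v$ there is a step with a precondition on $v$, since otherwise both flips could be deleted. For each such interval, designate one such step. Different intervals give different steps, so at most $n$ steps are not designated.

Let $s$ be a state on the plan. Call a step of the plan *ready in $s$* if its action is applicable in $s$. Let $r_v(s)$ count the flips of $v$ that are ready in $s$. All of them have the same effect. Otherwise $v$ could be flipped in $s$ and then flipped back, because none of their preconditions mentions $v$. Thus $r_v(s)\le\lceil m_v/2\rceil$.

On the other hand, $v$ has the same value as in $s$ during at least $\lceil m_v/2\rceil-1$ of the intervals between its flips. The designated steps of these intervals are ready in $s$. Summing over all variables gives
$$
\sum_{v\in V}\bigl(\lceil m_v/2\rceil-r_v(s)\bigr)\le n .
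$$
Every term is nonnegative. Hence, for all $v$ and all states $s$ on the plan,
$$
r_v(s)\ge m_v/2-n. \tag{$*$}
$$

**Claim 3.** *If $m_v>2n$, then there are a variable $\pi(v)\ne v$, a literal $p$ of $\pi(v)$ and a literal $q$ of $v$ such that all but at most $2n$ flips of $v$ use $p\Rightarrow q$ or $\bar p\Rightarrow\bar q$. Moreover, $m_{\pi(v)}\ge m_v-3n$.*

By $(*)$, some flip of $v$ is ready in every state on the plan. Both effects occur in the plan. Hence there are consecutive states $s,s'$ in which the ready flips of $v$ have opposite effects. No flip of $v$ is ready in both. All these flips therefore have their precondition on the single variable $\pi(v)$ in which $s$ and $s'$ differ. By $(*)$ there are at least $m_v-2n$ of them. Finally, at most $m_{\pi(v)}+n$ steps have a precondition on $\pi(v)$. This proves the claim.

We call the flips that use one of these two actions *regular*.

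Suppose that $m_v>3n^2$. Then Claim 3 can be applied $n$ times in succession, starting at $v$. We reach a cycle $C$ of the map $\pi$, and $m_u\ge m_v-3n^2$ for every $u\in C$.

Call a step *irregular* if it mentions a variable of $C$ but is not a regular flip of a variable of $C$. At most $2n^2$ flips of variables of $C$ are irregular. At most $n+\sum_{u\in C}m_u$ steps have a precondition on $C$, and at least $\sum_{u\in C}m_u-2n^2$ of these are regular flips of variables of $C$. Altogether there are at most $4n^2+n\le5n^2$ irregular steps.

Consider a stretch without irregular steps. For $u\in C$, any two consecutive flips of $u$ in this stretch have opposite preconditions. So a flip of $\pi(u)$ lies between them.

If every variable of $C$ is flipped at least twice in the stretch, delete the first two flips of each. Every remaining flip of $u$ comes after both deleted flips of $\pi(u)$, so its precondition still holds. No other step of the stretch mentions $C$, and the state at its end is unchanged. This contradicts the minimality of the plan.

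Hence some variable of $C$ is flipped at most once in the stretch. Each $u\in C$ is flipped at most once more than $\pi(u)$, so each is flipped at most $n$ times. Summing over the stretches and adding the irregular flips gives $m_u\le(5n^2+1)n+2n$ for $u\in C$.

It follows that $m_v\le5n^3+3n^2+3n\le8n^3$. This bound holds trivially when $m_v\le3n^2$, and the theorem follows. ∎

## 6 Complexity Results

**Theorem 4.** *Plan Existence and Bounded Planning for Boolean instances with at most one precondition and one effect per action are NP-complete under each of the following restrictions:*

*(i) the instance is $\sigma$-symmetric, for any given $\sigma$ other than the identity;*

*(ii) the instance has a converse or contraposition backdoor of size at most $b$, for any fixed $b$;*

*(iii) the instance is promised to be irreversible.*

*Proof.* By Theorems 1–3, a shortest plan is a certificate of polynomial size.

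For hardness we use a reduction of the kind given by Bylander [4]. Given a CNF formula, introduce variables $t_i$ and $f_i$ for each of its variables $x_i$, and a variable $c_j$ for each clause. All are initially false, and the goal consists of all $c_j$. The actions are

- $\bar f_i\Rightarrow t_i$ and $\bar t_i\Rightarrow f_i$ for each $i$;
- $t_i\Rightarrow c_j$ if $x_i$ occurs in clause $j$;
- $f_i\Rightarrow c_j$ if $\bar x_i$ occurs in clause $j$.

A plan can make either of $t_i$ and $f_i$ true, but not both. Thus a plan exists if and only if the formula is satisfiable, and it then has length at most $n$. The literal graph is acyclic and all effects are positive, so the instance satisfies (i), (ii) and (iii). ∎

## 7 Conclusion

We have proved the small solution hypothesis for every nontrivial symmetry obtained by negating or exchanging the literals of an action. We have also proved it for instances with a converse or contraposition backdoor of bounded size, and for irreversible instances. We did not try to optimize the exponents.

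These results restrict a possible counterexample. A family whose shortest plans have length $2^{\Omega(n)}$ needs backdoors of size $\Omega(n/\log n)$ for both converse and contraposition. Applying Theorem 3 to the segments of such a plan shows that it must also meet an immediately reversible transition once in every $O(n^4)$ steps.

Whether Boolean planning with one precondition and one effect belongs to NP remains open. An intermediate question is whether the bound $n^{O(b+1)}$ can be improved to $f(b)\,n^{O(1)}$.

## References

1. S. Ardizzoni, I. Saccani, L. Consolini, and M. Locatelli. Multi-agent path finding on strongly connected digraphs. In *Proc. IEEE Conference on Decision and Control*, 2022.
2. C. Bäckström, P. Jonsson, S. Ordyniak, and S. Szeider. Parameterized complexity and kernel bounds for hard planning problems. arXiv:1211.0479, 2012.
3. C. Bäckström, P. Jonsson, S. Ordyniak, and S. Szeider. A complete parameterized complexity analysis of bounded planning. arXiv:1310.7828, 2013.
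4. T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69(1–2):165–204, 1994.
5. G. Călinescu, A. Dumitrescu, and J. Pach. Reconfigurations in graphs and grids. *SIAM Journal on Discrete Mathematics*, 22(1):124–138, 2008.
6. S. Edelkamp, J. Fink, P. Gregor, A. Jonsson, and B. Nebel. Intermediate results on the complexity of STRIPS$^1_1$. arXiv:2602.08708, 2026.
7. H. Everett and A. Gupta. Acyclic directed hypercubes may have exponential diameter. *Information Processing Letters*, 32(5):243–245, 1989.
8. J. Goldsmith, J. Lang, M. Truszczyński, and N. Wilson. The computational complexity of dominance and consistency in CP-nets. *Journal of Artificial Intelligence Research*, 33:403–432, 2008.
9. A. Jonsson, P. Jonsson, and T. Lööw. Limitations of acyclic causal graphs for planning. *Artificial Intelligence*, 210:36–55, 2014.
10. M. Kronegger, S. Ordyniak, and A. Pfandler. Backdoors to planning. In *Proc. AAAI*, 2014.
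11. B. Nebel. The computational complexity of multi-agent pathfinding on directed graphs. *Artificial Intelligence*, 328:104063, 2024.
12. C. H. Papadimitriou. On selecting a satisfying truth assignment. In *Proc. FOCS*, pages 163–169, 1991.
13. R. Waldinger. Achieving several goals simultaneously. *Machine Intelligence*, 8:94–136, 1977.
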